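\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[body={15cm,23cm}, top=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}

\begin{document}
\title{The critical points of a rank minimization problem\\ are almost never all local minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\emph{\textbf{Abstract}
Feng and Wu proved that all critical points of a convex loss plus an $\ell_0$ penalty are local minimizers, and gave a $2\times2$ counterexample for the rank penalty.
We ask when their conclusion does hold for the rank, and answer this for strongly convex $C^2$ losses on $M\times N$ matrices, $2\le M\le N$.
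It holds if and only if every critical point is globally optimal for its rank.
For any fixed loss, the data for which this happens have codimension at least $M^2/3-1/2$, and we find the best possible bound for all $M$ and $N$.
For generic data we determine exactly which numbers of critical points of each rank and index can occur.
In particular, at least $2^M-M-1$ critical points, and at least half of them if $M\ge3$, are not local minimizers.
}

\section{Introduction}

The rank plays for matrices the role that the $\ell_0$ ``norm'' plays for vectors, and it is penalized in system identification, matrix completion and low-dimensional embedding \cite{RFP}.
We study the problem
\begin{equation}\label{model}
\min_{A\in\R^{M\times N}} F(A):=F_1(A)+\rank A
\end{equation}
under two standing assumptions:
\begin{itemize}
\item $2\le M\le N$;
\item $F_1$ is twice continuously differentiable and strongly convex.
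\end{itemize}
The main example is $F_1(A)=\frac12\|\mathcal{A}A-b\|^2$ with an injective linear map $\mathcal{A}$.
Changing the data $b$ amounts to replacing $F_1$ by a \emph{tilt} $F_1-\ip{V}{\cdot}$, so we regard $V$ as the data for a general loss as well.

For vectors, Feng and Wu \cite{FW} showed that all critical points of an $\ell_0$ composite problem with a convex loss are local minimizers.
An algorithm that reaches a critical point therefore needs no further analysis of its limit.
They also found a $2\times2$ instance of \eqref{model} with a critical point that is not a local minimizer.

When $F_1(A)=\|A-D\|^2$, the critical points and their indices are known from the singular value decomposition \cite{HS,TKB}.
For generic $D$ there are $\binom Mr$ of rank $r$, and just one of these is a local minimizer.
When $F_1$ is another quadratic function, much less is known.
There may be several local minimizers of the same rank \cite{OSS,TKB}.
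Kozhasov, Muniz, Qi and Sodomaco \cite{KMQS} used Morse theory to obtain at least $M$ critical points of rank one, for any inner product and generic data.
For nonquadratic losses, different notions of stationarity are compared in \cite{LP,HLB}, and nonglobal local minimizers are excluded in \cite{ZLTW} for well-conditioned problems with a low-rank solution.

These results leave open whether the counterexample in \cite{FW} is typical.
For which losses is every critical point of \eqref{model} a local minimizer?
Can a well-chosen loss make this true for many data, or at least for most of the critical points?

Section \ref{char} characterizes the losses with this property, with no genericity or conditioning assumption.
Section \ref{size} gives the sharp bound on the dimension of the set of data for which it holds: no loss does better than the squared Frobenius norm.
Section \ref{gen} describes all possible counts of critical points for generic data.

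\section{Notations}

We use the Frobenius inner product and norm, and write $\col A$ for the column space of $A$.
Let $\C_r$ be the manifold of matrices of rank $r$. It is relatively open in $\C_{\le r}:=\C_0\cup\dots\cup\C_r$.
By \cite[Section 4]{FW}, a matrix $A\in\C_r$ is a critical point of $F$, meaning $0\in\partial F(A)$, if and only if it is a critical point of $F_1|_{\C_r}$, that is,
\begin{equation}\label{crit}
A^T\nabla F_1(A)=0,\qquad \nabla F_1(A)A^T=0 .
\end{equation}
It is a local minimizer of $F$ if and only if it is one of $F_1|_{\C_r}$. Both statements are trivial for $r=0$.
Nondegeneracy and the index of a critical point refer to the Hessian of $F_1|_{\C_r}$.
We call $F_1$ \emph{exceptional} if every critical point of $F$ is a local minimizer.

Let $a_r$ be the minimum of $F_1$ on $\C_{\le r}$, let $S_r$ be the set where it is attained, and let $\bar r$ be the rank of the unconstrained minimizer of $F_1$.
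A nonzero gradient admits a descent direction of rank one. Hence
$$a_0>a_1>\dots>a_{\bar r}=\dots=a_M ,$$
and for $r\le\bar r$ every element of $S_r$ has rank $r$ and is a local minimizer of $F$.

Let $\G_r$ be the Grassmannian of orthogonal projections of rank $r$ in $\R^M$, a compact manifold of dimension $r(M-r)$.
For $P\in\G_r$ put
$$A(P):=\operatorname{argmin}\{F_1(A):PA=A\},\qquad h_r(P):=F_1(A(P)).$$
The matrix $A(P)$ is characterized by $PA=A$ and $P\nabla F_1(A)=0$.
This is the convex subproblem $(\mathrm{Q}_\omega)$ of \cite{FW} with a column space in place of a support.
The function $h_r$ is familiar from the variable projection method \cite{GP,MMH}.

The \emph{index polynomial} of a Morse function is the sum of $t^{\mathrm{index}}$ over its critical points.
On a compact manifold it is unchanged by $C^2$-small perturbations.
The Gaussian binomial coefficient
$\binom Mr_t:=\prod_{i=1}^r\frac{1-t^{M-r+i}}{1-t^i}$
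is a polynomial, equal to $1$ at $t=0$ and to $\binom Mr$ at $t=1$.
We use four known results.
\begin{itemize}
\item[(K1)] If $D$ has $M$ distinct positive singular values, then $\|A-D\|^2$ has exactly one local minimizer on $\C_r$ \cite[Theorem 12]{TKB}.
\item[(K2)] For a convex function $\psi$ on an open ball of $\R^d$, the set $\{z:\dim\partial\psi(z)\ge q\}$ has Hausdorff dimension at most $d-q$ \cite{AAC}.
\item[(K3)] The mod $2$ Poincar\'e polynomial of $\G_r$ is $\binom Mr_t$, and it is the index polynomial of a smooth Morse function \cite[Appendix E]{KBGS}. By the Morse inequalities \cite[\S5]{M1}, every Morse function on $\G_r$ has index polynomial $\binom Mr_t+(1+t)Q(t)$, where $Q$ has nonnegative integer coefficients.
\item[(K4)] If $0\le j<d$, a smooth function on a $d$-manifold can be modified near a regular point so as to create exactly two new critical points, nondegenerate and of indices $j$ and $j+1$ \cite[Lemma 8.2]{M2}.
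\end{itemize}

\section{When every critical point of $F$ is a local minimizer}\label{char}

This section shows that for the rank, the local property forces a global one.

\begin{theorem}\label{main}
The following are equivalent:
\begin{itemize}
\item[(a)] every critical point of $F$ is a local minimizer;
\item[(b)] for every $r$, each critical point of rank $r$ minimizes $F_1$ over all of $\C_{\le r}$.
\end{itemize}
If $F$ has finitely many critical points, these are also equivalent to:
\begin{itemize}
\item[(c)] $F$ has exactly $\bar r+1$ critical points.
\end{itemize}
When (c) holds, the critical points have ranks $0,1,\dots,\bar r$, and $\nabla F_1$ has rank one at each of them except the last.
\end{theorem}

We prove it after four lemmas. The first relates $F$ to the functions $h_r$.

\begin{lemma}\label{red}
The function $h_r$ is $C^2$, and $P$ is a critical point of $h_r$ if and only if $A(P)$ is a critical point of $F$.
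Each critical point of $F$ of rank $r$ equals $A(P)$ for exactly one $P\in\G_r$, and the two Hessians have the same index and nullity.
\end{lemma}
\begin{proof}
Choose orthonormal coordinates in which $P=\mathrm{diag}(I_r,0)$.
The ranges of nearby projections are the graphs of matrices $X\in\R^{(M-r)\times r}$.
For $Y\in\R^{r\times N}$ set
$$\Phi(X,Y):=F_1\left(\begin{bmatrix}Y\\XY\end{bmatrix}\right).$$
Since $\nabla^2_{YY}\Phi$ is positive definite, the minimizer $Y(X)$ is $C^1$ by the implicit function theorem.
Thus $\nabla h_r(X)=\nabla_X\Phi(X,Y(X))$ is $C^1$, and $\nabla^2h_r$ is the Schur complement of $\nabla^2_{YY}\Phi$ in $\nabla^2\Phi$.

At $X=0$ the first $r$ rows of $\nabla F_1(A(P))$ vanish, which gives the first equation in \eqref{crit}.
If $B$ denotes the remaining rows, then $\nabla h_r(0)=BY(0)^T$, and this vanishes exactly when the second equation holds.

If $A\in\C_r$ is critical and $P$ projects onto $\col A$, then $A=A(P)$ by \eqref{crit}, and no other $P\in\G_r$ fixes $A$.
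In this case $(X,Y)$ is a chart of $\C_r$ at $A$.
Taking the Schur complement of a positive definite block preserves index and nullity.
\end{proof}

The matrix $A(P)$ may have rank less than $r$.
So a saddle of $h_r$ may correspond to a local minimizer of $F$, and the mountain pass theorem \cite{AR} applied to $h_r$ does not prove Theorem \ref{main}.
We instead run a mountain pass argument on the singular set $\C_{\le r}$.
It uses the quadratic upper bound behind projected gradient descent (see \cite{HLB}) and the following consequence of (K1).

\begin{lemma}\label{ball}
The intersection of $\C_{\le r}$ with a closed ball is empty or connected.
\end{lemma}
\begin{proof}
Suppose first that the center $D$ has $M$ distinct positive singular values.
A local minimizer of $\|A-D\|^2$ on $\C_{\le r}$ has rank $r$, as otherwise a rank-one descent direction is feasible. By (K1) it is unique.
If the intersection were the union of two disjoint nonempty compact sets, a point nearest to $D$ in each would be such a local minimizer, a contradiction.

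Any closed ball is the intersection of a decreasing sequence of closed balls with such centers, and a decreasing intersection of compact connected sets is connected.
\end{proof}

\begin{lemma}\label{pass}
If $F_1$ is exceptional, then every local minimizer of $F_1$ on $\C_{\le r}$ lies in $S_r$, and $S_r$ is connected.
\end{lemma}
\begin{proof}
Write $\C:=\C_{\le r}$ and $\C^t:=\{A\in\C:F_1(A)\le t\}$, a compact set.
Let $A'$ be a local minimizer on $\C$ and let $A^*\in S_r$.
Let $c$ be the infimum of those $t$ for which $A'$ and $A^*$ lie in the same component of $\C^t$.
It is finite because $\C$ is a cone.
Intersecting these components over $t>c$ gives a compact connected set $K\subseteq\C^c$ containing both points.
Both assertions follow if $c=a_r$, so suppose that $c>a_r$.

\emph{Step 1: a test for local minimality.}
For $A\in\C^c$ and $0<\tau\le1$ define
$$q_A(Z):=\ip{\nabla F_1(A)}{Z-A}+\frac{\|Z-A\|^2}{2\tau},\qquad O(A):=\{Z\in\C:q_A(Z)<0\}.$$
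The set $\{q_A\le0\}$ is a closed ball with $A$ on its boundary.
All these balls lie in one compact set, on which $\|\nabla^2F_1\|\le\kappa$, say.
Fix $\tau<1/\kappa$. By Taylor's formula,
\begin{equation}\label{desc}
q_A(Z)\le0,\ Z\ne A\quad\Longrightarrow\quad F_1(Z)<F_1(A).
\end{equation}

We claim that $A$ is a local minimizer on $\C$ if and only if $O(A)=\emptyset$.
If $O(A)\neq\emptyset$, the set $\C\cap\{q_A\le0\}$ contains $A$ and another point, and is connected by Lemma \ref{ball}.
So $A$ is not isolated in it, and by \eqref{desc} it is not a local minimizer.
If $O(A)=\emptyset$, then $A$ minimizes $q_A$ on $\C$.
Since $\nabla q_A(A)=\nabla F_1(A)$, it satisfies \eqref{crit}, and either $\nabla F_1(A)=0$ or $\rank A=r$.
In the first case $A$ minimizes $F_1$.
In the second it is a local minimizer on $\C$ because $F_1$ is exceptional.

\emph{Step 2: $K$ contains no local minimizer at level $c$.}
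The set $K_0:=\{A\in K:F_1(A)=c,\ O(A)=\emptyset\}$ is closed, since $q_A(Z)$ is continuous in $A$.
It is also open in $K$.
Indeed, a point of $K_0$ minimizes $F_1$ on some relatively open set $\mathcal U\subseteq\C$, and then every point of $K\cap\mathcal U$ has value $c$ and does the same.
As $A^*\notin K_0$ and $K$ is connected, $K_0$ is empty.
In particular $F_1(A')<c$.

\emph{Step 3: lowering the level.}
Call two points of $\C^-:=\{A\in\C:F_1(A)<c\}$ equivalent if a compact connected subset of $\C^-$ contains both.
We label each $A\in K$ by an equivalence class that contains $O(A)$.
\begin{itemize}
\item If $F_1(A)<c$, the label is the class of $A$. It contains $O(A)$ by Lemma \ref{ball} and \eqref{desc}.
\item If $F_1(A)=c$, then $O(A)\ne\emptyset$ by Step 2. Any two of its points lie in a closed ball inside $\{q_A<0\}$, so they are equivalent by Lemma \ref{ball} and \eqref{desc}. The label is their class.
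\end{itemize}
The label is locally constant on $K$.
At a point of the first kind, apply Lemma \ref{ball} to a small ball around it.
At a point $A$ of the second kind, fix $Z\in O(A)$ and note that $Z\in O(\tilde A)$ for all $\tilde A\in K$ near $A$.

Hence the label is constant, and $A'$ is equivalent to $A^*$.
They lie in a compact connected subset of $\C$ on which $\max F_1<c$, contrary to the definition of $c$.
\end{proof}

Next we show that a gradient of rank at least two forces many minimizers of the next rank.

\begin{lemma}\label{deg}
Let $F_1$ be exceptional, $r<\bar r$, $\bar A\in S_r$ and $W:=\col\nabla F_1(\bar A)$.
\begin{itemize}
\item[(i)] If $S_{r+1}$ is a single point, then $\dim W=1$.
\item[(ii)] If $r=0$, then for each nonzero $w\in W$ there is a matrix $uv^T\in S_1$ with $u\in w+W^\perp$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $W\neq\{0\}$, and $W\perp\col\bar A$ by \eqref{crit}.
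Let $\mathbf P(W)$ be the projective space of lines $\ell\subseteq W$, and let $\iota(\ell)\in\G_{r+1}$ be the projection onto $\col\bar A\oplus\ell$.
This projection fixes $\bar A$ and does not annihilate $\nabla F_1(\bar A)$.
Therefore $\iota$ takes values in $\Omega:=\{h_{r+1}<a_r\}$.

If $P\in\Omega$ is critical for $h_{r+1}$, then $A(P)$ is a critical point of $F$ with $F_1(A(P))<a_r$.
So it has rank $r+1$, and it lies in $S_{r+1}$ by Lemma \ref{pass}.
Thus $h_{r+1}$ has no critical value in $(a_{r+1},a_r)$.
Its negative gradient flow $\theta_t$, $t\ge0$, preserves $\Omega$, and by compactness
\begin{equation}\label{flow}
\max_{\ell\in\mathbf P(W)}h_{r+1}(\theta_t\iota(\ell))\longrightarrow a_{r+1}=\min h_{r+1}\qquad(t\to\infty).
\end{equation}

(i) Here $h_{r+1}$ has a unique minimizer.
By \eqref{flow}, $\theta_t\iota$ maps into a contractible neighborhood of it for large $t$, so $\iota$ is homotopic to a constant.
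The vector bundle over $\mathbf P(W)$ with fibers $\col\bar A\oplus\ell$ is the pullback by $\iota$ of the tautological bundle, and is therefore trivial.
If $\dim W\ge2$, its restriction to a projective line is the sum of a trivial bundle and a M\"obius band, which is not orientable. Hence $\dim W=1$.

(ii) If the range of $P\in\G_1$ is orthogonal to $W$, then $A(P)=0$ and $P\notin\Omega$.
So projecting the range of $P$ onto $W$ defines a continuous map $\rho:\Omega\to\mathbf P(W)$, and $\rho\iota$ is the identity.
Each map $\rho\theta_t\iota$ is homotopic to the identity, has degree one mod $2$, and is therefore onto.
Choose $P_t$ in the image of $\theta_t\iota$ with $\rho(P_t)=\R w$.
By \eqref{flow}, a limit point $P$ of $P_t$ as $t\to\infty$ minimizes $h_1$.
Then $P\in\Omega$ and $\rho(P)=\R w$, so $A(P)$ is the required matrix.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
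Clearly (b) implies (a), and Lemma \ref{pass} gives the converse.
The disjoint nonempty sets $S_0,\dots,S_{\bar r}$ consist of local minimizers of $F$, so (c) implies (a).
If (a) holds, then by (b) these sets contain all critical points.
They are connected by Lemma \ref{pass}, so they are single points if they are finite.
This gives (c), and Lemma \ref{deg}(i) gives the last assertion.
\end{proof}

\emph{Remark.}
Lemma \ref{deg}(i) contains a simple test.
If $\rank\nabla F_1(0)\ge2$ and $F_1$ has a unique minimizer on $\C_{\le1}$, then some critical point of $F$ is not a local minimizer.
Example 4.4 of \cite{FW} is the smallest instance.

Condition (c) is restrictive, but it can hold with a solution of full rank in every size.
The next example is modeled on Nesterov's tridiagonal worst-case function \cite{Nes}.

\begin{example}\upshape
Write $x_i:=A_{ii}$ for $i\le M$ and $x_{M+1}:=0$, and take the strongly convex quadratic
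$$F_1(A):=\tfrac12\|A\|^2-x_1-\tfrac14\sum_{i=1}^{M-1}x_ix_{i+1}.$$
Then $\nabla F_1(A)=A-D$, where $D$ is diagonal with entries $d_1=1+x_2/4$ and $d_i=(x_{i-1}+x_{i+1})/4$ for $i\ge2$.

Let $A$ be a critical point of rank $r$, and let $P$ project onto $\col A$.
By \eqref{crit}, $A=PD$ and $P$ commutes with $DD^T$.
In particular $|x_i|=P_{ii}|d_i|\le|d_i|$.
Downward induction gives $|d_i|\le|x_{i-1}|/2$ for $i=M,\dots,2$, because at each step $|d_i|\le|x_{i-1}|/4+|d_i|/8$.
So the nonzero $d_i^2$ are simple eigenvalues of $DD^T$, and $A=PD$ is diagonal.
Moreover $x_{i-1}=0$ implies $x_i=0$.
Thus $P$ projects onto the first $r$ coordinates, and $A=A(P)$ is determined by $r$.

The unconstrained minimizer satisfies $x_i=d_i$ for all $i$.
If $x_i$ were its first zero diagonal entry, $d_i$ would be $1$ or $x_{i-1}/4$, which is nonzero.
Hence $\bar r=M$, and $F$ has exactly $M+1$ critical points, all local minimizers.
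\end{example}

\section{The size of the exceptional set}\label{size}

We now fix the loss and vary the data. Put
$$E:=\{V\in\R^{M\times N}:F_1-\ip V\cdot\text{ is exceptional}\},$$
$$\gamma:=\min_{1\le k\le M}\Big[(M-k)(N-k)+\frac{k(k+1)}2-1\Big].$$
Since $(M-k)^2+k^2/2\ge M^2/3$, we have $\gamma\ge M^2/3-1/2$.

\begin{theorem}\label{dim}
For every $F_1$, the Hausdorff dimension of $E$ is at most $MN-\gamma$.
Equality holds for $F_1(A)=\frac12\|A\|^2$.
\end{theorem}
\begin{proof}
Tilting $F_1$ translates $E$, so we may assume $\nabla F_1(0)=0$.
The manifold $\C_k$ has codimension $(M-k)(N-k)$.
It suffices to show that $E\cap\C_k$ has codimension at least $q:=k(k+1)/2-1$ in $\C_k$, for each $k\ge1$.

Let $V\in E\cap\C_k$ and write $V=V_1V_2^T$, where $V_1$ and $V_2$ have $k$ columns.
Let $S_1(V)$ be the set $S_1$ of the tilted loss, whose gradient at $0$ is $-V$.
Every $A\in S_1(V)$ satisfies $\ip VA>F_1(A)-F_1(0)\ge0$.

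Let $T$ be a nonzero symmetric $k\times k$ matrix, and let $e$ be an eigenvector with eigenvalue $\mu\ne0$.
Lemma \ref{deg}(ii), with $W=\col V_1$, gives $A=uv^T\in S_1(V)$ such that $V_1^Tu=e$. Then
$$\ip{V_1TV_2^T}{A}=e^TTV_2^Tv=\mu\,e^TV_2^Tv=\mu\ip VA\neq0 .$$
So the linear forms $\ip\cdot A$, $A\in S_1(V)$, span the dual of the space $\{V_1TV_2^T:T=T^T\}$.
This space has dimension $q+1$ and is tangent to $\C_k$ at $V$.
Hence the restrictions of these forms to the tangent space have an affine hull of dimension at least $q$.

Let $z\mapsto V(z)$ be a smooth local parametrization of $\C_k$, restricted to a small ball, and set
$$\psi(z):=\max_{A\in\C_{\le1}}\big[\ip{V(z)}A-F_1(A)+\kappa\|z\|^2\big].$$
By strong convexity, the maximum can be restricted to one bounded set of matrices $A$.
For large $\kappa$ the bracket is convex in $z$ for all these $A$.
So $\psi$ is convex, and $\partial\psi(z)$ contains $DV(z)^*A+2\kappa z$ for every $A\in S_1(V(z))$.
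Thus $\dim\partial\psi(z)\ge q$ whenever $V(z)\in E$.
Countably many such parametrizations cover $\C_k$, and (K2) gives the bound.

Now let $F_1(A)=\frac12\|A\|^2$, and let $V\in\C_k$ have all its nonzero singular values equal to $\sigma$.
Let $A$ be a critical point of rank $r$ for the tilted loss, and let $P$ project onto $\col A$.
By \eqref{crit}, $A=PV$ and $P$ commutes with $VV^T$.
Hence $r\le k=\bar r$, and $AA^T/\sigma^2$ is a projection of rank $r$.
The tilted loss at $A$ equals $-\frac12\|A\|^2=-r\sigma^2/2$, which depends only on $r$.
Since $S_r$ consists of critical points of rank $r$, we get $A\in S_r$. So $V\in E$.

Such a matrix $V$ is specified by its row space, an isometry of that space into $\R^M$, and $\sigma$.
These matrices therefore form a manifold of dimension
$$k(N-k)+\Big(kM-\frac{k(k+1)}2\Big)+1=\dim\C_k-q .$$
Taking the best $k$ gives equality.
\end{proof}

\emph{Remark.}
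The number $k(k+1)/2-1$ is the classical von Neumann--Wigner codimension of a $k$-fold eigenvalue of a real symmetric matrix.
Here it appears for losses whose critical points have no spectral description.
Testing against symmetric matrices is borrowed from the usual proof of Gerstenhaber's bound for spaces of real nilpotent matrices.

\section{The critical points of a generic problem}\label{gen}

Finally we measure how badly the property fails for typical data.
Call $F_1$ \emph{generic} if every critical point $A$ of $F$ is nondegenerate and satisfies
\begin{equation}\label{compl}
\rank A+\rank\nabla F_1(A)=M .
\end{equation}
Let $I_r(t)$ be the index polynomial of $F_1|_{\C_r}$.

\begin{theorem}\label{count}
\begin{itemize}
\item[(i)] Almost every tilt of any $F_1$ is generic. If $F_1$ is generic, then $F$ has finitely many critical points and
\begin{equation}\label{morse}
I_r(t)=\binom Mr_t+(1+t)Q_r(t),\qquad 0\le r\le M,
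\end{equation}
where $Q_r$ has nonnegative integer coefficients and degree less than $r(M-r)$. In particular $Q_0=Q_M=0$.
\item[(ii)] For every $N\ge M$, every such family $(Q_0,\dots,Q_M)$ comes from a generic $F_1$.
\item[(iii)] Given $M$, the family and $\varepsilon\in(0,1)$, for all large $N$ this loss can be taken to be $\frac12\|\mathcal AA-b\|^2$ with $\|\mathcal A^*\mathcal A-I\|<\varepsilon$ in operator norm.
\end{itemize}
\end{theorem}

The proof rests on two lemmas.

\begin{lemma}\label{sard}
For almost every $V$, the loss $F_1-\ip V\cdot$ is generic.
\end{lemma}
\begin{proof}
The normal bundle $\mathcal N_r:=\{(A,B):A\in\C_r,\ A^TB=0,\ BA^T=0\}$ has dimension $MN$.
Define a $C^1$ map on it by $\Psi(A,B):=\nabla F_1(A)-B$.
The fiber $\Psi^{-1}(V)$ consists of the critical points of rank $r$ of the tilted problem, paired with their gradients.
For fixed $A$, the matrix $B$ ranges over a copy of $\R^{(M-r)\times(N-r)}$.
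So the pairs with $\rank B<M-r$ form a null set, and their image under $\Psi$ is null.
This gives \eqref{compl} for almost every $V$.

By Sard's theorem, which holds for $C^1$ maps in equal dimensions, almost every $V$ is a regular value of $\Psi$.
In a local parametrization $\chi$ of $\C_r$, the bundle is defined by $D\chi(z)^*B=0$.
The Hessian of the tilted loss at a critical point is
$D\chi^*\,\nabla^2F_1\,D\chi+\ip B{D^2\chi}$.
If $w\neq0$ lies in its kernel, then $(w,\nabla^2F_1\,D\chi\,w)$ is tangent to $\mathcal N_r$ and is annihilated by $D\Psi$.
This is impossible over a regular value.
\end{proof}

Let $\G:=\G_0\cup\dots\cup\G_M$, and let $h$ be the function on $\G$ that equals $h_r$ on $\G_r$.
The next lemma says that least squares problems can imitate any function on $\G$, for all ranks at once.
Let $n\ge1$, let $H$ be a self-adjoint operator on $\R^{M\times n}$ with operator norm $\|H\|<\varepsilon$, and let $C\in\R^{M\times n}$.
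For the loss $\frac12\ip A{(I-H)A}-\ip CA$, the matrix $A(P)$ solves $A=PC+PHA$. So its function $h$ is
\begin{equation}\label{series}
h_{H,C}(P)=-\frac12\sum_{j\ge0}\ip C{(PH)^jPC},
\end{equation}
where $P$ acts by left multiplication.
The series converges in $C^2(\G)$, since its $j$th term has norm $O((j+1)^2\|H\|^j)$.

\begin{lemma}\label{dense}
Let $\mathcal K$ consist of all sums of a function $h_{H,C}$, with $n$ arbitrary and $\|H\|<\varepsilon$, and a locally constant function.
Then $\mathcal K$ is dense in $C^2(\G)$.
\end{lemma}
\begin{proof}
Placing two problems in disjoint sets of columns adds their functions, and scaling $C$ produces all nonnegative multiples.
So $\mathcal K$ is a convex cone.
It is invariant under $g\mapsto g^U$, where $g^U(P):=g(UPU^T)$ and $U$ is orthogonal.

Suppose that $\mathcal K$ is not dense.
By the Hahn--Banach theorem, some nonzero continuous linear functional $\lambda$ is nonnegative on $\mathcal K$.
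It vanishes on the subspace of locally constant functions.
For $g\in\mathcal K$, the Haar average of $g^U$ is locally constant, because the orthogonal group is transitive on each $\G_r$.
So the continuous nonnegative function $U\mapsto\lambda(g^U)$ has integral zero, and $\lambda(g)=0$.

Replace $H$ by $sH$ in \eqref{series}, compare powers of $s$, and polarize in $C$.
It follows that $\lambda$ annihilates
\begin{equation}\label{term}
P\longmapsto\ip{C'}{(PH)^jPC}
\end{equation}
for all $j$, $C$, $C'$ and all self-adjoint $H$.
Take $n=j+1$ and write $y_0,\dots,y_j$ for the columns of $A$.
Given $M\times M$ matrices $E_1,\dots,E_j$, let the $l$th column of $HA$ be $E_ly_{l-1}+E_{l+1}^Ty_{l+1}$, omitting undefined terms.
This $H$ is self-adjoint.
Let $C$ have $c$ as column $0$ and let $C'$ have $c'$ as column $j$, with all other columns zero.

There is only one way to move from column $0$ to column $j$ in $j$ steps, so \eqref{term} equals
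$c'^TPE_jP\cdots PE_1Pc$.
With coordinate vectors $c,c'$ and matrix units $E_l$, this is an arbitrary monomial of degree $j+1$ in the entries of $P$.
Thus $\lambda$ annihilates all polynomials.
They are dense in $C^2(\G)$, so $\lambda=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{count}]
(i) The first assertion is Lemma \ref{sard}.
Let $F_1$ be generic and let $P$ be a critical point of $h_r$.
Since $P\nabla F_1(A(P))=0$, this gradient has rank at most $M-r$, and \eqref{compl} forces $\rank A(P)=r$.
By Lemma \ref{red}, $h_r$ is then a Morse function with index polynomial $I_r$.
Applying (K3) to a smooth $C^2$-approximation gives \eqref{morse}.
The degree bound follows from $\deg I_r\le\dim\G_r$.

(ii) By (K3) and (K4), there is a smooth Morse function $g$ on $\G$ whose index polynomial on each $\G_r$ is the right side of \eqref{morse}.
It suffices to find a smooth loss whose function $h$ is $C^2$-close to $g$, up to a positive factor and a locally constant summand.
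Indeed, $h$ depends continuously in $C^2(\G)$ on a tilt, so a small tilt makes the loss generic and keeps the index polynomials of the $h_r$.
These equal the $I_r$ by the proof of (i).

Let $J:=[\,I_M\ \ 0\,]\in\R^{M\times N}$.
The map $P\mapsto PJ$ embeds $\G$, so there is a smooth compactly supported function $\phi$ with $\phi(PJ)=g(P)$.
For small $|s|$ the loss $\frac12\|A-J\|^2+s\phi(A)$ is strongly convex.
Its minimizer $A(P)$ is smooth in $(s,P)$ and equals $PJ$ at $s=0$.
Since $\partial_sh(P)=\phi(A(P))$, we get
$$h_r=\tfrac12(M-r)+sg+O(s^2)\quad\text{in }C^2(\G_r).$$
Any small $s>0$ will do.

(iii) Use Lemma \ref{dense} to approximate $g$ instead.
Appending columns on which $H$ and $C$ vanish does not change $h_{H,C}$, so any large $N$ can be used.
Take $\mathcal A=(I-H)^{1/2}$ and $b=\mathcal A^{-1}C$. The final tilt changes only $b$.
\end{proof}

\begin{corollary}\label{half}
Let $F_1$ be generic. If $F$ has $L$ local minimizers and $L'$ other critical points, then
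$$L\ge M+1,\qquad L'\ge L+2^M-2M-2 .$$
Every $L\ge M+1$ occurs with equality in the second bound.
In particular $L'\ge2^M-M-1$, and $L'\ge L$ when $M\ge3$.
\end{corollary}
\begin{proof}
Summing \eqref{morse} at $t=0$ and at $t=1$ gives $L=M+1+\sum_rQ_r(0)$ and $L+L'=2^M+2\sum_rQ_r(1)$.
Now use $Q_r(1)\ge Q_r(0)\ge0$.
For equality, apply Theorem \ref{count}(ii) with $Q_1=L-M-1$ and all other $Q_r$ zero.
\end{proof}

\emph{Remark.}
The closest earlier result is \cite[Theorem 4.1]{KMQS}, which gives the Morse lower bound for $r=1$ and quadratic losses.
Theorem \ref{count}(i) covers every rank and every strongly convex $C^2$ loss.
Parts (ii) and (iii) show that no further restriction exists, within one rank or between ranks.
Part (iii) does not conflict with \cite{ZLTW}, since a generic loss has a minimizer of full rank by \eqref{compl}.

\section{Conclusion}

For strongly convex $C^2$ losses, the theorem of Feng and Wu carries over to the rank exactly when each critical point is globally optimal for its rank.
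This happens only on a set of data of codimension at least $\gamma$, and the bound is attained.
For almost all data, \eqref{morse} is the complete list of restrictions on the numbers of critical points.
We have not treated constraints or an inner map $G$. Some assumption on $G$ would be needed, since the rank of a diagonal matrix is again an $\ell_0$ ``norm''.

\begin{thebibliography}{99}
\bibitem{AAC} G. Alberti, L. Ambrosio and P. Cannarsa. On the singularities of convex functions. \emph{Manuscripta Math.} 76, 1992.
\bibitem{AR} A. Ambrosetti and P. H. Rabinowitz. Dual variational methods in critical point theory and applications. \emph{J. Funct. Anal.} 14, 1973.
\bibitem{FW} X. Feng and C. Wu. Every critical point of an $\ell_0$ composite minimization problem is a local minimizer. arXiv:1912.04498.
\bibitem{GP} G. H. Golub and V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. \emph{SIAM J. Numer. Anal.} 10, 1973.
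\bibitem{HLB} W. Ha, H. Liu and R. F. Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. \emph{SIAM J. Optim.} 30, 2020.
\bibitem{HS} U. Helmke and M. A. Shayman. Critical points of matrix least squares distance functions. \emph{Linear Algebra Appl.} 215, 1995.
\bibitem{KMQS} K. Kozhasov, A. Muniz, Y. Qi and L. Sodomaco. On the minimal algebraic complexity of the rank-one approximation problem for general inner products. arXiv:2309.15105.
\bibitem{KBGS} D. Kunin, J. M. Bloom, A. Goeva and C. Seed. Loss landscapes of regularized linear autoencoders. arXiv:1901.08168.
\bibitem{LP} Y. Liu and S. Pan. Several classes of stationary points for rank regularized minimization problems. arXiv:1906.08922.
\bibitem{MMH} J. H. Manton, R. Mahony and Y. Hua. The geometry of weighted low-rank approximations. \emph{IEEE Trans. Signal Process.} 51, 2003.
\bibitem{M1} J. Milnor. \emph{Morse Theory}. Princeton University Press, 1963.
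\bibitem{M2} J. Milnor. \emph{Lectures on the h-Cobordism Theorem}. Princeton University Press, 1965.
\bibitem{Nes} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{OSS} G. Ottaviani, P.-J. Spaenlehauer and B. Sturmfels. Exact solutions in structured low-rank approximation. arXiv:1311.2376.
\bibitem{RFP} B. Recht, M. Fazel and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM Rev.} 52, 2010.
\bibitem{TKB} M. Trager, K. Kohn and J. Bruna. Pure and spurious critical points: a geometric study of linear networks. arXiv:1910.01671.
\bibitem{ZLTW} Z. Zhu, Q. Li, G. Tang and M. B. Wakin. Global optimality in low-rank matrix optimization. arXiv:1702.07945.
\end{thebibliography}

\end{document}
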